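\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\ones}{\mathbf 1}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\calV}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bPhi}{\mathbf \Phi}
\newcommand{\Tfix}{T_{\mathrm{fix}}}
\newcommand{\Tasync}{T_{\mathrm{async}}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Asynchrony Slows Crash-Tolerant Belief Averaging\\
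from $T$ to $(f+1)^{\Theta(T)}$ Iterations in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\[1ex]
\end{center}

\centerline{\bf Abstract}

This paper studies how quickly agents come to agree under the geometric averaging rule of Su and Vaidya for asynchronous hypothesis testing in directed networks. To tolerate $f\ge 1$ crashes, each agent proceeds without its $f$ slowest incoming messages. Suppose that averaging halves the disagreement within $T$ iterations whenever the set of slow links stays fixed. We prove that $(f+1)^{O(T)}$ iterations then suffice under arbitrary delays and crashes, whatever the size and the degrees of the network. This is a dimension-free form of Wolfowitz's theorem for the update matrices of the rule. We also show that the bound is optimal up to the constant in the exponent. For every $f\ge1$ and every sufficiently large $T$, we construct such a network, with in-degrees $O(f)$, on which a periodic, crash-free schedule needs $(f+1)^{\Omega(T)}$ iterations. The learning rate behaves differently. When delays and crashes are independent of the signals, its worst case is attained by a fixed set of slow links.

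\section{Introduction}
\label{sec:intro}

In distributed hypothesis testing, networked agents observe private signals and exchange beliefs in order to identify an unknown state. Following Jadbabaie et al.\ \cite{jadbabaie}, much of the literature interleaves a local Bayesian update with a consensus step. When that step is a geometric average, the log-beliefs obey a linear recursion. Finite-time guarantees are then usually derived from the speed at which products of the averaging matrices approach rank one \cite{nedic,shahrampour}.

Su and Vaidya \cite{su} carried this approach over to asynchronous systems with up to $f$ crashes. An agent cannot wait for its last $f$ incoming neighbors, so each iteration runs on a \emph{reduced graph} selected by the message delays. Extending results of Wolfowitz \cite{wolfowitz} and Hajnal \cite{hajnal}, they showed that if averaging converges on each reduced graph separately, then it converges along every sequence of reduced graphs. Their bound on the disagreement after $t$ iterations is
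\begin{align}
\label{eq:old}
(1-\xi^{n\chi})^{\lfloor t/(n\chi)\rfloor-f},
\end{align}
where $n$ is the number of agents, $\chi$ is the number of reduced graphs, and $\xi$ is a lower bound on the positive weights. Their guarantee on the learning rate is proportional to $\xi^{n\chi}$.

The dependence on $n$ has been studied extensively for general time-varying graphs. Charron-Bost, F\"ugger and Nowak \cite{charron} showed that $O(n\xi^{-n})$ iterations halve the disagreement along any sequence of rooted graphs. Exponentially slow sequences were found by Cao, Spielman and Morse; see Olshevsky and Tsitsiklis \cite{olshevsky}, and see \cite{avin} for a related random walk. These results do not say how much of the slowness is caused by asynchrony, since a single reduced graph may already be exponentially slow. Moreover, delays at different agents can be chosen separately, so the update matrices of an asynchronous network can exchange rows freely. Exchanging rows in the example of \cite{olshevsky} produces a matrix that does not mix at all. There is even reason to expect switching to be harmless when rows can be exchanged. The joint spectral radius of such a set of nonnegative matrices is attained by one member \cite{blondel}, and finite Markov decision processes have stationary optimal policies \cite{puterman}.

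We therefore compare two quantities. Let $\Tfix$ be the number of iterations needed to halve the disagreement in the worst case over schedules in which the same links are always slow. Let $\Tasync$ be the same quantity over all schedules. The theorem of \cite{su} says that $\Tasync$ is finite whenever $\Tfix$ is. We determine how far this can be strengthened: for all $f\ge1$ and all sufficiently large $T$,
\begin{align}
\label{eq:main}
\max\{\Tasync \;:\; \text{directed networks with } \Tfix\le T\}~=~(f+1)^{\Theta(T)},
\end{align}
with absolute constants in the exponent.

The upper bound (Theorem \ref{thm:upper}) involves none of $n$, $\chi$ and $\xi$. It holds for any finite set of stochastic matrices with two simple properties. To our knowledge, no bound in terms of $f$ and $\Tfix$ alone was known. (The bound of \cite{charron} remains better when $\Tfix$ is much larger than $n$.) The lower bound (Theorem \ref{thm:lower}) uses in-degrees at most $48f$, no crashes, and a schedule that alternates between two reduced graphs. For $f=1$, it gives $n$-agent networks of bounded in-degree with $\Tfix=O(n)$ and $\Tasync=2^{\Omega(n)}$. We have not optimized the constants, and the one in the lower bound is very small. Both bounds concern the averaging rule of \cite{su}; they do not cover other rules, such as the min-rule of \cite{mitra}.

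We then turn to the beliefs themselves, assuming that the schedule is independent of the signals. The gap between two agents' log-belief ratios can reach $(f+1)^{\Theta(T)}$ times the strength of one signal, and no more (Theorem \ref{thm:gap}). The learning rate suffers no loss from switching. A standard dynamic programming argument shows that its worst case is attained on a single reduced graph, with a transient linear in $T$ (Theorem \ref{thm:rate}).

Several ingredients have precedents. Lemma \ref{lem:exit} is a quantitative version of the partition condition for crash-tolerant consensus (Condition 2 in \cite{su}). It uses policy improvement \cite{puterman} and the easy direction of the relation between mixing and hitting times \cite{peres}. Coupling two walks so as to remove a time lag is a classical device \cite{lindvall}. Our slow schedule induces an oscillation with twice its own period, and subharmonic responses of this kind have been studied in statistical physics \cite{oberreiter}. The main new steps are a way to remove a time lag at a cost independent of the degrees (Lemma \ref{lem:shift}), and a network that sustains the oscillation although \emph{all} of its update matrices mix quickly.

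Section \ref{sec:model} describes the model, and Section \ref{sec:matrix} reduces it to matrix products. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of \eqref{eq:main}. Section \ref{sec:learning} gives the consequences for learning. Two proofs are deferred to the appendices.

\section{Problem Formulation}
\label{sec:model}

We use the model of \cite{su}.

\paragraph{Network Model:}
The agents $\calV=\{1,\ldots,n\}$ communicate over a directed graph $G(\calV,\calE)$. Delays are finite but unbounded, and at most $f\ge1$ agents crash. The set of incoming neighbors of agent $i$ is $\calI_i$, where $i\notin\calI_i$ and $|\calI_i|\ge f$. We write $\bar\calN[t]$ for the set of agents that complete iteration $t$, and $\calN$ for the set of agents that never crash.

\paragraph{Observation Model:}
The true state $\theta^*$ belongs to a finite set of hypotheses. In iteration $t$, agent $i$ obtains a signal $s_t^i$ drawn from $\ell_i(\cdot|\theta^*)$. Signals are independent across agents and iterations, and we regard them as drawn for crashed agents too. Each $\ell_i(\cdot|\theta)$ is a strictly positive distribution on a finite signal space. Let
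\[
C_0\triangleq\max_{i,\,w,\,\theta,\,\theta'}\left|\log\frac{\ell_i(w|\theta)}{\ell_i(w|\theta')}\right|,
\]
and assume that $C_0>0$.

\paragraph{Belief Update Rule:}
The initial beliefs $\mu_0^i$ are uniform. In iteration $t$, agent $i$ sends $\mu^i_{t-1}$ to its outgoing neighbors. It waits for its signal and for the iteration-$t$ messages of $|\calI_i|-f$ incoming neighbors, which form the set $\calR_i[t]$. It then sets
\begin{align}
\label{eq:rule}
\mu_t^i(\theta)~\propto~\ell_i(s_t^i|\theta)\prod_{j\in\calR_i[t]\cup\{i\}}\mu_{t-1}^j(\theta)^{\xi_i},
\qquad \xi_i\triangleq\frac1{|\calI_i|-f+1}.
\end{align}
A \emph{schedule} specifies the crashes and the sets $\calR_i[t]$. It is \emph{frozen} if no agent crashes and no $\calR_i[t]$ depends on $t$. In all probabilistic statements about beliefs, the schedule is fixed independently of the signals.

\section{Matrix Representation}
\label{sec:matrix}

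Let $\calA$ be the set of matrices in which, for each $i$, row $i$ is the uniform distribution on $\calR_i\cup\{i\}$ for some $\calR_i\subseteq\calI_i$ of size $|\calI_i|-f$. Given $\bA[1],\bA[2],\ldots\in\calA$, put $\bPhi(t,r)=\bA[t]\cdots\bA[r]$ and $\bPhi(t,t+1)=\mathbf I$. Fix $\theta\ne\theta^*$, and define
\[
\psi_t^i\triangleq\log\frac{\mu_t^i(\theta)}{\mu_t^i(\theta^*)},
\qquad
\calL_t^i\triangleq\log\frac{\ell_i(s_t^i|\theta)}{\ell_i(s_t^i|\theta^*)}.
\]
We first note that crashes need no separate treatment.

\begin{proposition}
\label{prop:crash}
For every schedule, there are $\bA[1],\bA[2],\ldots\in\calA$ such that
\begin{align}
\label{eq:psi}
\psi_t^i=\sum_{r=1}^t\sum_{k=1}^n\bPhi_{ik}(t,r+1)\,\calL_r^k,\qquad\forall\,t\ge1,~\forall\,i\in\bar\calN[t].
\end{align}
Conversely, for any $\varepsilon>0$, every sequence in $\calA$ arises from a crash-free execution in which all delays equal $1$ or $1+\varepsilon$.
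\end{proposition}
\begin{proof}
Build row $i$ of $\bA[t]$ from $\calR_i[t]$ if $i\in\bar\calN[t]$, and from an arbitrary admissible set otherwise. An agent that completes iteration $t$ uses only beliefs of agents that completed iteration $t-1$. By \eqref{eq:rule} and induction, the solution of $\mathbf x_t=\bA[t]\mathbf x_{t-1}+\calL_t$ with $\mathbf x_0=\mathbf 0$ agrees with $\psi_t$ on $\bar\calN[t]$. This gives \eqref{eq:psi}.

For the converse, let iteration $t$ start at time $t-1$, and let its signals arrive at time $t$. Give delay $1$ to the messages used by $\bA[t]$, and delay $1+\varepsilon$ to the others.
\eproof
\end{proof}

By the same induction, the rows of $\bPhi(t,r)$ indexed by $\bar\calN[t]$ do not depend on the rows assigned to crashed agents. They are therefore exactly the rows to which \eqref{eq:old} applies.

Distributions are written as row vectors, and $\tv{p-q}=\frac12\|p-q\|_1$. For a stochastic matrix $\mathbf M$, let
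\[
\lambda(\mathbf M)\triangleq\max_{i,j}\tv{\mathbf M_{i\cdot}-\mathbf M_{j\cdot}}
\]
be its coefficient of ergodicity. Write $\osc(\mathbf x)=\max_ix_i-\min_ix_i$. It is standard \cite{seneta} that $\lambda$ is submultiplicative, and that $\lambda(\mathbf M)$ is the least constant with $\osc(\mathbf M\mathbf x)\le\lambda(\mathbf M)\osc(\mathbf x)$ for all $\mathbf x$.

\begin{definition}
\label{def:times}
$\Tfix$ is the least $t\ge1$ such that $\lambda(\bA^t)\le\frac12$ for every $\bA\in\calA$. $\Tasync$ is the least $t\ge1$ such that $\lambda(\mathbf M)\le\frac12$ for every product $\mathbf M$ of $t$ matrices from $\calA$.
\end{definition}

The matrices in $\calA$ have positive diagonals. Hence $\Tfix<\infty$ if and only if deleting any $f$ incoming links at each agent leaves a unique source component. This is the network condition of \cite{su}.

It is convenient to read products as random walks. The \emph{walk driven by} $\bP_0,\bP_1,\ldots$ is the Markov chain $X_0,X_1,\ldots$ on $\calV$ whose step $s$, from time $s$ to time $s+1$, has transition matrix $\bP_s$. If $\bP_s=\bA[t-s]$ and $X_0=i$, then $X_{t-r+1}$ has law $\bPhi_{i\cdot}(t,r)$. The walk travels from an agent to its incoming neighbors.

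\section{Convergence of $\bPhi(t,r)$: Upper Bound}
\label{sec:upper}

This section uses only two properties of the finite set $\calA$.

\medskip
\noindent{\bf Property 1:} If $\bA,\bB\in\calA$, then replacing a row of $\bA$ by the same row of $\bB$ gives a matrix in $\calA$.

\smallskip
\noindent{\bf Property 2:} There are numbers $\xi_x>0$ such that $\bA_{xx}\ge\xi_x$ and $\tv{\bA_{x\cdot}-\bB_{x\cdot}}\le f\xi_x$ for all $\bA,\bB\in\calA$ and $x\in\calV$.
\medskip

In our model, Property 2 holds because one choice of $\calR_x$ has at most $f$ elements outside another. Throughout the section, $T$ is an integer with $\Tfix\le T$.

We first show that no schedule can confine two walks to complementary sets for long. For $U\subseteq\calV$, let $\tau_U=\min\{s\ge0:X_s\notin U\}$. Call $U$ \emph{leaky} if $\mathbb E[\tau_U]\le8T$ for every starting point and every driving sequence in $\calA$.

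\begin{lemma}
\label{lem:exit}
For every $U\subseteq\calV$, at least one of $U$ and $U^c$ is leaky.
\end{lemma}
\begin{proof}
Consider constant sequences first. Suppose that $\mathbb E[\tau_U]>8T$ under $\bA$ from some start, and that $\mathbb E[\tau_{U^c}]>8T$ under $\bB$ from some start. Let $\mathbf C\in\calA$ agree with $\bA$ on the rows in $U$ and with $\bB$ on the other rows. Both inequalities then hold under $\mathbf C$. The first row of $\mathbf C^{2T}$ gives mass at least $\frac12$ to one of the two sets, say $U^c$. Since $\lambda(\mathbf C^{2T})\le\frac14$, every row gives it mass at least $\frac14$. Thus $\mathbb E[\tau_U]\le8T$ under $\mathbf C$ from every start, a contradiction.

So we may assume that $g_{\bA}(x)\le8T$ for all $\bA\in\calA$ and all $x$, where $g_{\bA}(x)$ is the mean of $\tau_U$ under $\bA$ from $x$. Choose $\bA$ to maximize $\sum_xg_{\bA}(x)$, and let $g=g_{\bA}$. We claim that
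\begin{align}
\label{eq:super}
1+(\bB g)(x)\le g(x),\qquad\forall\,\bB\in\calA,~\forall\,x\in U.
\end{align}
If this fails for some $\bB$ and $x$, let $\bA'$ be $\bA$ with row $x$ taken from $\bB$. Then $g\le\ones+\bA'g$ on $U$, strictly at $x$, and $g=0$ outside $U$. Iterating gives $g\le g_{\bA'}$, strictly at $x$, contrary to the choice of $\bA$.

By \eqref{eq:super}, $g(X_{s\wedge\tau_U})+s\wedge\tau_U$ is a supermartingale under every driving sequence. Hence $\mathbb E[\tau_U]\le g(X_0)\le8T$.
\eproof
\end{proof}

Lemma \ref{lem:exit} will force two walks to visit a common agent, but possibly at different times. The earlier walk could wait there for the later one. That costs a factor $\xi_x$ per step, which depends on the degree. Instead, we let the two walks follow the same route, with the earlier one pausing whenever it gets the chance. By Property 2, the schedule can separate them only $O(f)$ times as often as such a chance occurs.

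To make this precise, set
\[
J=16T,\qquad N=528T^2\ge(2J+1)J,\qquad\kappa=\frac1{16(f+1)}.
\]
Fix $\bP_0,\bP_1,\ldots\in\calA$. For $s\le N$, let $\nu_s^x$ be row $x$ of $\bP_s\cdots\bP_{N-1}$, that is, the law of $X_N$ given $X_s=x$. The \emph{overlap} of two nonnegative vectors is $\ov(p,q)=\sum_y\min\{p(y),q(y)\}$. It is monotone, positively homogeneous and superadditive in the pair $(p,q)$. For distributions, it equals $1-\tv{p-q}$.

\begin{lemma}
\label{lem:shift}
If $0\le j\le J$, $s\ge0$ and $s+(2J+1)j\le N$, then $\ov(\nu_s^x,\nu_{s+j}^x)\ge\kappa^j$ for every $x\in\calV$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is trivial, so let $j\ge1$. Fix any $\bA\in\calA$, and let $\mathbf\Xi$ be the diagonal matrix with entries $\xi_y$. Note that $T+j\le2J$. For $0\le k<T+j$, define
\[
\bQ_k=(\mathbf I-\mathbf\Xi)\big(\min\{\bP_{s+k},\bP_{s+j+k},\bA\}-\mathbf\Xi\big),
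\]
where the minimum is entrywise. By Property 2, $\bQ_k$ is nonnegative, and row $y$ of the minimum sums to at least $1-2f\xi_y$. Thus
\begin{align}
\label{eq:rowsum}
\sum_z\bQ_k(y,z)\ge1-2(f+1)\xi_y.
\end{align}
Let $q_0$ be the point mass at $x$, let $q_{k+1}=q_k\bQ_k$, and put
\[
p=\sum_{k<T+j}\sum_yq_k(y)\,\xi_y.
\]

\noindent{\bf Case (1):} $p\ge\kappa$. Since $\bP_{s+k}\ge\mathbf\Xi+\bQ_k$ and $(\mathbf I-\mathbf\Xi)\bP_{s+j+k}\ge\bQ_k$, we have
\begin{align*}
\nu^y_{s+k}&\ge\xi_y\,\nu^y_{s+k+1}+\sum_z\bQ_k(y,z)\,\nu^z_{s+k+1},\\
\nu^y_{s+j+k}&\ge\xi_y\,\nu^y_{s+j+k}+\sum_z\bQ_k(y,z)\,\nu^z_{s+j+k+1}.
\end{align*}
Expanding the last sums repeatedly gives
\[
\nu_s^x\ge\sum_{k<T+j}\sum_yq_k(y)\xi_y\,\nu^y_{s+k+1},
\qquad
\nu_{s+j}^x\ge\sum_{k<T+j}\sum_yq_k(y)\xi_y\,\nu^y_{s+k+j}.
\]
The times $s+k+1$ and $s+k+j$ differ by $j-1$. Since $k+1\le2J$, the induction hypothesis applies to them. By superadditivity, $\ov(\nu_s^x,\nu_{s+j}^x)\ge p\,\kappa^{j-1}\ge\kappa^j$.

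\smallskip
\noindent{\bf Case (2):} $p<\kappa$. By \eqref{eq:rowsum}, each $q_k$ with $k\le T+j$ has mass at least $1-2(f+1)p\ge\frac78$. The vector $q_{T+j}$ is dominated by both $q_0\bP_s\cdots\bP_{s+j+T-1}$ and $q_0\bA^{T+j}$, so these two distributions are within $\frac18$ in total variation. In the same way, $q_T$ shows that $q_0\bP_{s+j}\cdots\bP_{s+j+T-1}$ and $q_0\bA^T$ are within $\frac18$. Finally, $\tv{q_0\bA^{T+j}-q_0\bA^T}\le\lambda(\bA^T)\le\frac12$.

Hence the walks started from $x$ at times $s$ and $s+j$ have laws within $\frac34$ at time $s+j+T\le N$. Later steps do not increase this distance, so $\ov(\nu_s^x,\nu_{s+j}^x)\ge\frac14\ge\kappa^j$.
\eproof
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\calA$ be a finite set of stochastic matrices with Properties 1 and 2 for some $f\ge1$, and let $T$ be an integer with $\Tfix\le T$. Then every product $\mathbf M$ of $t$ matrices from $\calA$ satisfies
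\[
\lambda(\mathbf M)\le\left(1-\tfrac14\big(16(f+1)\big)^{-16T}\right)^{\lfloor t/(528T^2)\rfloor}.
\]
In particular, $\Tasync\le(f+1)^{91T}$.
\end{theorem}
\begin{proof}
By submultiplicativity, it suffices to show that $\lambda(\bP_0\cdots\bP_{N-1})\le1-\kappa^J/4$. Suppose otherwise. Then there are agents $u,v$ and a set $S$ with $\nu_0^u(S^c)+\nu_0^v(S)<\kappa^J/4$. Define
\begin{align*}
U&=\{x:\nu_s^x(S^c)<\kappa^J/2\text{ for some }0\le s\le J\},\\
U'&=\{x:\nu_s^x(S)<\kappa^J/2\text{ for some }0\le s\le J\}.
\end{align*}
If $x$ belonged to both sets, with witnesses $s$ and $s'$, we would have
\[
\ov(\nu_s^x,\nu_{s'}^x)\le\nu_s^x(S^c)+\nu_{s'}^x(S)<\kappa^J,
\]
contradicting Lemma \ref{lem:shift}. So $U'\subseteq U^c$.

For the walk from $u$, the process $\nu_s^{X_s}(S^c)$ is a nonnegative martingale that starts below $\kappa^J/4$. By the maximal inequality, it reaches $\kappa^J/2$ with probability less than $\frac12$. Thus $X_0,\ldots,X_J$ all lie in $U$ with probability more than $\frac12$, and $\mathbb E[\tau_U]>J/2=8T$. The same argument for the walk from $v$ gives $\mathbb E[\tau_{U^c}]\ge\mathbb E[\tau_{U'}]>8T$. This contradicts Lemma \ref{lem:exit}.

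For the last claim, $\lceil4\kappa^{-J}\ln2\rceil\le3\kappa^{-J}$ blocks of $N$ matrices bring $\lambda$ down to $\frac12$. Since $f\ge1$, we have $\kappa^{-J}\le(f+1)^{80T}$ and $3N=1584T^2\le(f+1)^{11T}$.
\eproof
\end{proof}

\begin{remark}
Without Property 1, no bound in terms of $f$ and $T$ exists. The following is a directed variant of the example in \cite{olshevsky}. Take states $a_r,b_r$ for $r\in\mathbb Z_k$. Under $\bB_r$, the walk pauses with probability $\frac12$. Otherwise it jumps to $b_r$ from $a_r$ and from every $b$-state, and to $a_r$ from the other $a$-states. Property 2 holds with $f=1$, and $\Tfix\le3$. Now take $\bP_s=\bB_{s\bmod k}$. The walk from $a_{k-1}$ can cross to the $b$-states only after $k-1$ consecutive pauses, and no walk crosses back. Hence $\Tasync\ge2^{k-1}$.
\end{remark}

\section{Convergence of $\bPhi(t,r)$: Lower Bound}
\label{sec:lower}

Our network is a ring of layers with two kinds of shortcut. Shortcuts of the first kind have too many links for the schedule to close them. They randomize the duration of a lap at every scale, which makes every frozen schedule mix within a bounded number of laps. A single shortcut of the second kind can be opened and closed by the schedule. Opening it for late walks and closing it for early ones cancels the accumulated randomness, and keeps two walks half a lap apart.

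Let $W=2^h$. Form a list of \emph{widths} containing $(i+1)^2$ copies of $W/2^i$ for each $i=0,\ldots,h$, and let $Z$ be its sum. Since $\sum_{i\ge0}(i+1)^22^{-i}=12$, we have $W\le Z\le12W$.

\begin{definition}
\label{def:network}
The network $G_{f,W}$ has layers $V_0,\ldots,V_{9Z-1}$, indexed modulo $9Z$, with $24f$ agents each. Starting at layer $0$, place consecutive \emph{blocks}, one for each entry of the list. A block of width $w$ occupies $w+2$ layers, so all blocks lie before layer $3Z$. The incoming neighbors are as follows.
\begin{enumerate}
\item The first layer $V_a$ of a block of width $w$ is a \emph{fork}. For $i\in V_a$, $\calI_i=V_{a+1}\cup V_{a+w+1}$.
\item The layer $V_{3Z}$ is the \emph{gate}. For $i\in V_{3Z}$, $\calI_i$ consists of any $f$ agents of $V_{3Z+1}$ and any $f$ agents of $V_{5Z+1}$.
\item Every other layer $V_a$ is \emph{plain}. For $i\in V_a$, $\calI_i=V_{a+1}$.
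\end{enumerate}
\end{definition}

The network has $n=216fZ$ agents, and its in-degrees are at most $48f$. In each step, the walk either \emph{pauses} at its current agent or \emph{moves} forward around the ring. For every matrix in $\calA$, the pause probability is $\frac1{47f+1}$ at a fork, $\frac1{f+1}$ at the gate, and $\frac1{23f+1}$ in a plain layer. No move jumps over a fork or over the gate.

\begin{lemma}
\label{lem:frozen}
There are absolute constants $c_1$ and $W_0$ such that $G_{f,W}$ has $\Tfix\le c_1W$ for all $f\ge1$ and $W\ge W_0$.
\end{lemma}

Lemma \ref{lem:frozen} is proved in Appendix \ref{app:frozen}.

We now define the slow schedule. Fix an arbitrary admissible set $\calR_i$ for each agent outside the gate. Let $\bB_{\rm long}$ be the matrix in which every gate agent uses its neighbors in $V_{3Z+1}$. Let $\bB_{\rm short}$ be the matrix in which every gate agent uses its neighbors in $V_{5Z+1}$. For $s\in\mathbb Z$ and $t\ge1$, put
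\begin{align}
\label{eq:schedule}
\bP_s=
\begin{cases}
\bB_{\rm short},& s\bmod4Z\in[0,2Z),\\
\bB_{\rm long},& s\bmod4Z\in[2Z,4Z),
\end{cases}
\qquad\quad \bA[t]=\bP_{-t}.
\end{align}

\begin{lemma}
\label{lem:wave}
Let $u\in V_{3Z}$, $v\in V_0$, and $t=8Zk$ for an integer $k\ge1$. Under the schedule \eqref{eq:schedule},
\[
\tv{\bPhi_{u\cdot}(t,r)-\bPhi_{v\cdot}(t,r)}\ge1-12k(f+1)^{-Z/4},\qquad1\le r\le t+1.
\]
\end{lemma}
\begin{proof}
Since $4Z$ divides $t$, we have $\bPhi(t,r)=\bP_0\cdots\bP_{t-r}$. Further steps do not increase the distance between two laws, so it is enough to treat $r=1$.

Consider the walk driven by $\bP_0,\bP_1,\ldots$. Call step $s$ a \emph{departure} if the walk moves out of the gate in that step. Let $Y$ be the number of pauses between a departure and the previous one, or since time $0$ in the case of the first departure. Call the departure \emph{good} if $Y\le Z$.

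We first show that a departure is good with high probability. The variable $Y$ is stochastically dominated by a sum of independent geometric variables, one with pause probability $\frac1{f+1}$ and $9Z$ with pause probability $\frac1{23f+1}$. Let $a=\sqrt{f+1}\ge\sqrt2$. With pause probability $\zeta$, the generating function of such a variable at $a$ is $\frac{1-\zeta}{1-a\zeta}$. Therefore
\[
\mathbb E[a^Y]\le\left(1+\frac1a\right)\left(1+\frac1{23a+22}\right)^{9Z}\le2e^{Z/6}\le2(f+1)^{Z/4}.
\]
By Markov's inequality,
\begin{align}
\label{eq:good}
\mathbb P(Y>Z)\le2(f+1)^{-Z/4}.
\end{align}

Next we follow the times of the departures. For an integer $j$, let \emph{window} $j$ be the interval $[4Zj-2Z,\,4Zj+2Z)$. Suppose that a departure occurs at step $s=4Zj+y$ with $-2Z\le y<2Z$. Suppose also that the next departure, at step $s'$, is good. In between, the shortcuts at the forks save between $0$ and $Z$ moves, and the pauses add between $0$ and $Z$ steps.
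\begin{itemize}
\item If $y<0$, then $\bP_s=\bB_{\rm long}$, so $s'-s-8Z\in[0,2Z]$.
\item If $y\ge0$, then $\bP_s=\bB_{\rm short}$, which saves another $2Z$ moves. So $s'-s-8Z\in[-2Z,0]$.
\end{itemize}
In both cases, $s'$ lies in window $j+2$.

If the first departure of the walk from $u$ is good, it occurs in $[0,Z]$, inside window $0$. If that of the walk from $v$ is good, it occurs in $[2Z,4Z]$, inside window $1$. So, as long as all departures are good, the walk from $u$ departs in even windows and the walk from $v$ in odd windows. If the first $k+2$ departures are good, the last of them occurs after step $t$.

Let $E$ be the event that the first departure at a step $s\ge t$ lies in an even window. By \eqref{eq:good} and a union bound,
\[
\mathbb P_u(E)-\mathbb P_v(E)\ge1-4(k+2)(f+1)^{-Z/4}\ge1-12k(f+1)^{-Z/4}.
\]
The conditional probability of $E$ given $X_0,\ldots,X_t$ is a function of $X_t$ alone, with values in $[0,1]$. The left side is therefore at most the total variation distance between the two laws of $X_t$.
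\eproof
\end{proof}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c>0$ and $T_0$ with the following property. For all integers $f\ge1$ and $T\ge T_0$, there is a directed network with at most $fT$ agents and in-degrees at most $48f$ such that
\[
\Tfix\le T\qquad\text{and}\qquad\Tasync\ge(f+1)^{cT}.
\]
The second inequality is witnessed by a periodic, crash-free schedule that uses only two update matrices.
\end{theorem}
\begin{proof}
We may assume that $c_1\ge2592$ in Lemma \ref{lem:frozen}. Let $W$ be the largest power of two with $c_1W\le T$, and choose $T_0$ so that $W\ge\max\{W_0,96\}$. Then $G_{f,W}$ has $\Tfix\le T$ and $n\le2592fW\le fT$.

If every product of $k$ matrices has $\lambda\le\frac12$, then so does every product of $8Zk$ matrices. Lemma \ref{lem:wave} then forces $12k(f+1)^{-Z/4}\ge\frac12$. Hence
\[
\Tasync\ge\tfrac1{24}(f+1)^{Z/4}\ge(f+1)^{Z/8}.
\]
Since $Z\ge W>T/(2c_1)$, we can take $c=1/(16c_1)$.
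\eproof
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}. By Proposition \ref{prop:crash}, the lower bound holds even when all delays are within a factor $1+\varepsilon$ of each other.

\section{Convergence of Non-Bayesian Learning}
\label{sec:learning}

We first determine how far apart the beliefs of two non-faulty agents can be.

\begin{theorem}
\label{thm:gap}
Fix $\theta\ne\theta^*$.
\begin{enumerate}
\item If $\Tfix\le T$, then $|\psi_t^i-\psi_t^j|\le4C_0(f+1)^{91T}$ for every schedule, every $t$ and all $i,j\in\bar\calN[t]$. For a frozen schedule, the bound improves to $4C_0T$.
\item On the network of Theorem \ref{thm:lower}, suppose that all agents have the same signal distributions, and let $\sigma^2$ be the variance of $\calL_t^i$. Under the schedule \eqref{eq:schedule}, there are agents $u,v$ and an iteration $t$ with $\mathbb E[(\psi_t^u-\psi_t^v)^2]\ge\sigma^2(f+1)^{cT}$.
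\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:psi} and $\osc(\calL_r)\le2C_0$,
\[
|\psi_t^i-\psi_t^j|\le2C_0\sum_{r=1}^t\lambda(\bPhi(t,r+1))\le2C_0\sum_{s\ge0}2^{-\lfloor s/\Tasync\rfloor}=4C_0\Tasync.
\]
For a frozen schedule, $\Tfix$ can replace $\Tasync$. The first part now follows from Theorem \ref{thm:upper}.

For the second part, apply Lemma \ref{lem:wave} with $k=\lfloor(f+1)^{Z/4}/24\rfloor$ and $t=8Zk$. Each vector $\bPhi_{u\cdot}(t,r+1)-\bPhi_{v\cdot}(t,r+1)$ has $\ell_1$ norm at least $1$, and hence squared $\ell_2$ norm at least $1/n$. By \eqref{eq:psi} and the independence of the signals,
\[
\mathrm{Var}(\psi_t^u-\psi_t^v)\ge\frac{\sigma^2t}{n}=\frac{\sigma^2k}{27f}\ge\sigma^2(f+1)^{Z/4-12}\ge\sigma^2(f+1)^{Z/8}\ge\sigma^2(f+1)^{cT},
\]
where we used $Z\ge96$.
\eproof
\end{proof}

The analysis in \cite{su} derives learning from the convergence of $\bPhi(t,r)$, and its error term sums the disagreement over $r$. By Lemma \ref{lem:wave}, this sum can be exponential in $T$. The loss can be avoided by bounding the mean of $\psi_t^i$ directly.

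Let $\mathbf D$ be the vector of divergences $D_k=D(\ell_k(\cdot|\theta^*)\,\|\,\ell_k(\cdot|\theta))\in[0,C_0]$. When $\Tfix<\infty$, each $\bA\in\calA$ has a unique stationary distribution $\pi_{\bA}$. Define
\[
\rho\triangleq\min_{\bA\in\calA}\pi_{\bA}\mathbf D.
\]
The support of $\pi_{\bA}$ is the source component of the corresponding reduced graph. Thus $\rho>0$ exactly when each of these components contains an agent that distinguishes $\theta$ from $\theta^*$, as is assumed in \cite{su}.

\begin{proposition}
\label{prop:potential}
If $\Tfix\le T$, there is a vector $\mathbf g$ such that $\osc(\mathbf g)\le2TC_0$ and $\mathbf D+\bB\mathbf g\ge\mathbf g+\rho\ones$ for every $\bB\in\calA$.
\end{proposition}

This is the average-cost optimality inequality for Markov decision processes \cite{puterman}. Appendix \ref{app:potential} gives the short proof.

\begin{theorem}
\label{thm:rate}
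Suppose that $\Tfix\le T$, and fix $\theta\ne\theta^*$. For every schedule that is independent of the signals, every $t\ge1$, every $i\in\bar\calN[t]$ and every $z>0$,
\[
\mathbb P\left(\psi_t^i\ge-\rho t+2TC_0+z\right)\le\exp\left(-\frac{z^2}{2tC_0^2}\right).
\]
Hence $\limsup_t\psi_t^i/t\le-\rho$ almost surely for each $i\in\calN$. Under some frozen schedule, $\psi_t^i/t\to-\rho$ almost surely for every $i$.
\end{theorem}
\begin{proof}
Let $\mathbf m_0=\mathbf 0$ and $\mathbf m_t=\mathbf D+\bA[t]\mathbf m_{t-1}$. By \eqref{eq:psi}, entry $i$ of $\mathbf m_t$ is $-\mathbb E[\psi_t^i]$. Proposition \ref{prop:potential} and induction give $\mathbf m_t\ge\mathbf g+(\rho t-\max_kg_k)\ones$. So $\mathbb E[\psi_t^i]\le-\rho t+2TC_0$.

The $t$ inner sums in \eqref{eq:psi} are independent and lie in $[-C_0,C_0]$. Hoeffding's inequality gives the tail bound. Its two-sided form and the Borel--Cantelli lemma show that $(\psi_t^i-\mathbb E[\psi_t^i])/t\to0$ almost surely.

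Finally, freeze the schedule at a matrix $\bA$ attaining $\rho$. Then $\mathbf m_t/t=\frac1t\sum_{s<t}\bA^s\mathbf D\to\rho\ones$.
\eproof
\end{proof}

\begin{remark}
The network of Theorem \ref{thm:lower} relies on one-way links. We do not know whether an exponential gap between $\Tfix$ and $\Tasync$ can occur when $G$ is undirected.
\end{remark}

\newpage
\appendix

\centerline{\Large\bf Appendices}

\section{Proof of Lemma \ref{lem:frozen}}
\label{app:frozen}

Fix $\bA\in\calA$, and consider the walk driven by the constant sequence $\bA$. An \emph{arrival} is a move from $V_{9Z-1}$ into $V_0$. For $x,y\in V_0$, let $\bK_{xy}(t)$ be the probability that the walk from $x$ completes its first arrival at time $t$ and at agent $y$. We first show that this probability varies slowly with $t$, whatever the choice of $\bA$.

\begin{proposition}
\label{prop:smooth}
There is an absolute constant $b$ such that, for all $x\in V_0$ and all integers $t,d\ge0$,
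\[
\sum_{y\in V_0}|\bK_{xy}(t+d)-\bK_{xy}(t)|\le\frac{bd}{W^2}.
\]
\end{proposition}
\begin{proof}
For $|\omega|\le\pi$, let $\widehat{\bK}(\omega)=\sum_t\bK(t)e^{\mathrm i\omega t}$. Let $\|\cdot\|$ denote the maximum absolute row sum, which is submultiplicative. By the strong Markov property, $\widehat{\bK}(\omega)$ is a product with one factor for each block and a last factor for the rest of the ring. Each factor is the Fourier transform of the joint law of the crossing time and the agent reached. In particular, each has norm at most $1$.

Consider a block of width $w$ with fork $V_a$, and fix $x\in V_a$. For $y\in V_{a+w+2}$, let $\alpha_y$ and $\beta_y$ be the probabilities that the walk from $x$ leaves the block by entering $y$, with and without using the shortcut, respectively. Given the sequence of agents visited, the holding times are independent and geometric, and their laws depend only on the types of the layers. The long route visits $w$ more plain layers than the short one. So entry $(x,y)$ of the factor of this block is
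\[
\varphi_0(\omega)\big(\alpha_y+\beta_y\varphi(\omega)^w\big),
\qquad\text{where}\quad
|\varphi_0(\omega)|\le1,\quad
\varphi(\omega)=\frac{(1-\zeta)e^{\mathrm i\omega}}{1-\zeta e^{\mathrm i\omega}},\quad
\zeta=\frac1{23f+1}.
\]

Agent $x$ uses $47f$ incoming neighbors, at least $23f$ of them on each route. So each route has probability at least $\frac{23}{47}$. The last layer of the block is plain. Hence, given the route, each of the $24f$ agents $y$ has probability at most $\frac1{23f}$. Since $\min\{p,q\}=p+q-\max\{p,q\}$, the two conditional laws have overlap at least $2-\frac{24}{23}=\frac{22}{23}$. Therefore $\ov(\alpha,\beta)\ge\frac{22}{47}$.

For $0\le\omega\le\pi$,
\[
\arg\varphi(\omega)=\omega+\arctan\frac{\zeta\sin\omega}{1-\zeta\cos\omega}\in\left[\omega,\tfrac{24}{23}\omega\right].
\]
If $\pi/2\le w|\omega|\le\pi$, it follows that $\varphi(\omega)^w$ has nonpositive real part, so $|1+\varphi(\omega)^w|\le\sqrt2$. For such $\omega$,
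\[
\sum_y|\alpha_y+\beta_y\varphi(\omega)^w|\le1-(2-\sqrt2)\ov(\alpha,\beta)\le\tfrac34.
\]

There are $(i+1)^2$ blocks of width $W/2^i$. Thus, for $i=0,\ldots,h$,
\[
\|\widehat{\bK}(\omega)\|\le\left(\tfrac34\right)^{(i+1)^2}
\qquad\text{whenever}\quad\frac{\pi2^{i-1}}W\le|\omega|\le\frac{\pi2^i}W.
\]
These ranges cover $\frac{\pi}{2W}\le|\omega|\le\pi$. By Fourier inversion and $|e^{-\mathrm i\omega d}-1|\le d|\omega|$, the sum in the statement is at most
\[
\frac d{2\pi}\int_{-\pi}^{\pi}|\omega|\,\|\widehat{\bK}(\omega)\|\,\mathrm d\omega
\le\frac{\pi d}{W^2}\left(\frac18+\frac38\sum_{i\ge0}4^i\left(\tfrac34\right)^{(i+1)^2}\right).
\]
The series converges, which proves the proposition.
\eproof
\end{proof}

\begin{proof}[of Lemma \ref{lem:frozen}]
Let $M=72Z\le864W$. From any start, the walk visits at most $9Z$ layers before its next arrival, and each holding time has mean at most $2$. By Markov's inequality, it arrives within $M$ steps with probability at least $\frac34$.

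Put $d_0=\lfloor W^2/(4bM)\rfloor$, and choose $W_0$ so that $d_0\ge1$ for $W\ge W_0$. Then $R=\lceil M/d_0\rceil$ is bounded by an absolute constant. By Proposition \ref{prop:smooth}, for $x\in V_0$ and $0\le d\le d_0$,
\begin{align}
\label{eq:lap}
\sum_{t=1}^M\sum_{y\in V_0}\min\{\bK_{xy}(t),\bK_{xy}(t+d)\}\ge\frac34-\frac{Mbd}{W^2}\ge\frac12.
\end{align}

We now couple two walks with arbitrary starting points, one lap at a time. For each walk, consider the measure on $V_0$ that gives the probability of a first arrival at $y$ by time $M$. Its mass is at least $\frac34$. Its atoms are at most $\frac1{23f}$, because $V_{9Z-1}$ is plain. The two measures thus have overlap at least $\frac32-\frac{24}{23}>\frac14$. So, with probability at least $\frac14$, we can make the walks arrive at the same agent, each by time $M$.

Suppose that the walks have arrived at the same agent at times $s<s'$, and let $d=\min\{s'-s,d_0\}$. By \eqref{eq:lap}, we can couple their next laps so that the following holds with probability at least $\frac12$. The later walk takes some $t\le M$ steps, the earlier walk takes $t+d$ steps, and both arrive at the same agent. The lag then drops by $d$.

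After at most $R$ consecutive successes, the walks are at the same agent at the same time, no later than $(R+1)M$. From then on, they move together. After any failure, they move independently. Each lap has the correct conditional law given the earlier laps of both walks, so this is a valid coupling. Hence
\[
\lambda\big(\bA^{(R+1)M}\big)\le1-2^{-R-2}.
\]
Since $\bA$ was arbitrary, submultiplicativity gives $\Tfix\le2^{R+2}(R+1)M\le c_1W$ for an absolute constant $c_1$.
\eproof
\end{proof}

\section{Proof of Proposition \ref{prop:potential}}
\label{app:potential}

\begin{proof}
For $0<\beta<1$, the map $\mathbf v\mapsto\min_{\bB\in\calA}(\mathbf D+\beta\bB\mathbf v)$, with an entrywise minimum, is a contraction in the maximum norm. Let $\mathbf v_\beta$ be its fixed point. By Property 1, a single matrix attains the minimum in all entries. Since $\calA$ is finite, the same matrix $\bA$ does so along a sequence $\beta\uparrow1$. Along this sequence, $\mathbf v_\beta=\sum_{s\ge0}\beta^s\bA^s\mathbf D$. Define
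\[
\mathbf g_\beta=\mathbf v_\beta-\frac{\pi_{\bA}\mathbf D}{1-\beta}\ones=\sum_{s\ge0}\beta^s\big(\bA^s\mathbf D-(\pi_{\bA}\mathbf D)\ones\big).
\]
The $s$-th term has maximum norm and oscillation at most $2^{-\lfloor s/T\rfloor}C_0$. So $\mathbf g_\beta$ converges to a vector $\mathbf g$ with $\osc(\mathbf g)\le2TC_0$.

For every $\bB\in\calA$, the inequality $\mathbf D+\beta\bB\mathbf v_\beta\ge\mathbf v_\beta$ gives
\[
\mathbf D+\beta\bB\mathbf g_\beta\ge\mathbf g_\beta+(\pi_{\bA}\mathbf D)\ones\ge\mathbf g_\beta+\rho\ones.
\]
Letting $\beta\uparrow1$ completes the proof.
\eproof
\end{proof}

\begin{thebibliography}{99}

\bibitem{avin}
C.~Avin, M.~Kouck\'y, and Z.~Lotker.
How to explore a fast-changing world.
In {\em ICALP}, 2008.

\bibitem{blondel}
V.~D. Blondel and Y.~Nesterov.
Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices.
{\em SIAM J. Matrix Anal. Appl.}, 31(3), 2009.

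\bibitem{charron}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Approximate consensus in highly dynamic networks: The role of averaging algorithms.
In {\em ICALP}, 2015. arXiv:1408.0620.

\bibitem{hajnal}
J.~Hajnal.
Weak ergodicity in non-homogeneous Markov chains.
{\em Proc. Cambridge Philos. Soc.}, 54, 1958.

\bibitem{jadbabaie}
A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi.
Non-Bayesian social learning.
{\em Games and Economic Behavior}, 76(1), 2012.

\bibitem{lindvall}
T.~Lindvall.
{\em Lectures on the Coupling Method}.
Wiley, 1992.

\bibitem{mitra}
A.~Mitra, J.~A. Richards, and S.~Sundaram.
A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience.
arXiv:1907.03588, 2019.

\bibitem{nedic}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe.
Nonasymptotic convergence rates for cooperative learning over time-varying directed graphs.
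In {\em American Control Conference}, 2015.

\bibitem{oberreiter}
L.~Oberreiter, U.~Seifert, and A.~C. Barato.
Subharmonic oscillations in stochastic systems under periodic driving.
{\em Phys. Rev. E}, 100, 2019.

\bibitem{olshevsky}
A.~Olshevsky and J.~N. Tsitsiklis.
Degree fluctuations and the convergence time of consensus algorithms.
{\em IEEE Trans. Automat. Control}, 58(10), 2013. arXiv:1104.0454.

\bibitem{peres}
Y.~Peres and P.~Sousi.
Mixing times are hitting times of large sets.
{\em J. Theoret. Probab.}, 28, 2015.

\bibitem{puterman}
M.~L. Puterman.
{\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem{seneta}
E.~Seneta.
{\em Non-negative Matrices and Markov Chains}.
Springer, second edition, 1981.

\bibitem{shahrampour}
S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie.
Distributed detection: Finite-time analysis and impact of network topology.
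{\em IEEE Trans. Automat. Control}, 61(11), 2016.

\bibitem{su}
L.~Su and N.~H. Vaidya.
Asynchronous distributed hypothesis testing in the presence of crash failures.
arXiv:1606.03418, 2016.

\bibitem{wolfowitz}
J.~Wolfowitz.
Products of indecomposable, aperiodic, stochastic matrices.
{\em Proc. Amer. Math. Soc.}, 14(5), 1963.

\end{thebibliography}

\end{document}
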